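# A Short Proof of the Error Bounds for Multi-Mode Outlier Robust Tensor Ring Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier Robust Tensor Ring Decomposition (ORTRD), introduced by Qiu et al. (2024), separates a low-rank tensor from dense noise and from outliers lying along several modes. Its guarantee consists of two error bounds, each in a deterministic and a Gaussian form. We derive all four from one comparison of objective values and one matrix inequality, which is proved by reflections. The argument needs no splitting of the error into subspaces, no cone condition and no subdifferential calculus. It gives explicit constants under a weaker condition on the outlier penalty. We also show that the constants of the low-rank term must depend on the tensor order, and that ours have the optimal growth.

## 1 Introduction

A faulty sensor can corrupt whole rows, columns or tubes of a data tensor, and these faults may occur together. ORTRD handles them by assigning one group-sparse component to each mode and penalizing the clean tensor with a tensor ring (TR) nuclear norm. Theorems 1 and 2 of Qiu et al. (2024) bound the resulting error in two ways. The first bound charges every component for its corrupted fibers. The second charges the total outlier tensor in a single mode.

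Bounds of this type are usually proved by splitting each error along subspaces attached to the truth and following the pieces through the optimality conditions (Agarwal, Negahban, and Wainwright 2012; Tomioka and Suzuki 2013). ORTRD has $K$ circular unfoldings and $K$ outlier components, so this means $2K$ splittings. The single-mode bound has a further obstacle: moving all outliers into one component can violate the constraints. Two questions arise.

**Q1:** Can the errors be bounded without splitting them?

**Q2:** Can one argument give both bounds?

We answer both affirmatively. Our contributions are as follows.

- We bound the gap in the triangle inequality for the nuclear norm directly, by applying $r$ reflections to a polar factor (Lemma 2). This replaces the subspace analysis.
- We compare the estimator with a feasible reference point (Proposition 1). Two choices of that point give the two bounds (Theorems 1 and 2), under the original hypotheses or weaker ones.
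- We determine how the constants depend on $K$ (Proposition 2).

The complete proof occupies Appendices A.1 and A.2. Beyond basic linear algebra, it cites only two standard Gaussian tail bounds.

## 2 Notations and Preliminaries

Tensors belong to $\mathbb R^{d_1\times\cdots\times d_K}$ with $K\ge2$. We set $D=\prod_k d_k$ and $[K]=\{1,\dots,K\}$. The columns of the unfolding $\mathbf X_{(k)}$ are the mode-$k$ fibers of $\mathcal X$. For a matrix, $\|\cdot\|$ and $\|\cdot\|_*$ are the spectral and nuclear norms, while $\|\cdot\|_{2,1}$ and $\|\cdot\|_{2,\infty}$ are the sum and the maximum of the Euclidean column lengths. We use the inequalities $|\langle\mathbf A,\mathbf B\rangle|\le\|\mathbf A\|\|\mathbf B\|_*$ and $|\langle\mathbf A,\mathbf B\rangle|\le\|\mathbf A\|_{2,\infty}\|\mathbf B\|_{2,1}$.

**Definition 1** (TR Decomposition (Zhao et al. 2016)). A tensor has TR rank $[r_1,\dots,r_K]$ if
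$$\mathcal X(i_1,\dots,i_K)=\operatorname{tr}\big(\mathbf G_1(i_1)\cdots\mathbf G_K(i_K)\big)$$
for matrices $\mathbf G_k(i_k)\in\mathbb R^{r_k\times r_{k+1}}$. Mode indices are read modulo $K$.

**Definition 2** (Circular Unfolding and TR Nuclear Norm (Yu et al. 2019)). Let $s=\lceil K/2\rceil$. The matrix $\mathbf X_{\langle k\rangle}\in\mathbb R^{d_{1,k}\times d_{2,k}}$ has its columns indexed by $(i_k,\dots,i_{k+s-1})$ and its rows by the remaining indices. For weights $\alpha_k>0$ with sum one,
$$\|\mathcal X\|_{\rm trnn}=\sum_{k=1}^K\alpha_k\|\mathbf X_{\langle k\rangle}\|_* .$$
The dual norm is $\|\mathcal E\|^*_{\rm trnn}=\sup\{\langle\mathcal E,\mathcal X\rangle:\|\mathcal X\|_{\rm trnn}\le1\}$.

**Lemma 1** (Yu et al. 2019). *If $\mathcal X$ has TR rank $[r_1,\dots,r_K]$, then $\operatorname{rank}\mathbf X_{\langle k\rangle}\le r_kr_{k+s}$.*

**Lemma 2.** *Let $\mathbf A$ and $\mathbf H$ be matrices of the same size. If $\mathbf A$ has rank $r$ and $q$ nonzero columns, then*
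$$\|\mathbf A\|_*+\|\mathbf H\|_*-\|\mathbf A+\mathbf H\|_*\le2\sqrt r\,\|\mathbf H\|_{\rm F},$$
$$\|\mathbf A\|_{2,1}+\|\mathbf H\|_{2,1}-\|\mathbf A+\mathbf H\|_{2,1}\le2\sqrt q\,\|\mathbf H\|_{\rm F}.$$

Both lemmas are known facts (see Section 6), and both are proved in Appendix A.1. Lemma 2 is the only place where low rank or sparsity interacts with a norm.

## 3 Multi-mode Outlier Robust Tensor Ring Decomposition

The observation is
$$\mathcal Y=\mathcal T^*+\mathcal S^*+\mathcal E,\qquad \mathcal S^*=\sum_{k=1}^K\mathcal S^{k,*},$$
where $\mathcal T^*$ has TR rank $[r_1,\dots,r_K]$ and $\mathcal E$ is noise. Call a tuple $Z=(\mathcal Z^0,\mathcal Z^1,\dots,\mathcal Z^K)$ *feasible* if
$$\|\mathcal Z^0\|_\infty\le\varphi,\qquad \|\mathbf Z^k_{(l)}\|_{2,\infty}\le\varrho\quad\text{for all distinct }k,l\in[K].$$
Assumptions 1 and 2 of Qiu et al. (2024) can then be stated together.

**Assumption 1.** *The tuple $(\mathcal T^*,\mathcal S^{1,*},\dots,\mathcal S^{K,*})$ is feasible.*

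Given $\lambda,\tau,\beta_k>0$, define the penalties
$$p_0(\mathcal X)=\lambda\|\mathcal X\|_{\rm trnn},\qquad p_k(\mathcal X)=\tau\beta_k\|\mathbf X_{(k)}\|_{2,1}\quad(k\in[K]).$$
The multi-mode tensor group sparsity (MTGS) norm of $\mathcal S$ is the infimum of $\sum_k\beta_k\|\mathbf S^k_{(k)}\|_{2,1}$ over all decompositions $\mathcal S=\sum_k\mathcal S^k$. Written in terms of the latent components, ORTRD is the program
$$\min_{Z\text{ feasible}}\ F(Z):=\frac12\Big\|\mathcal Y-\sum_{k=0}^K\mathcal Z^k\Big\|_{\rm F}^2+\sum_{k=0}^Kp_k(\mathcal Z^k).\tag{1}$$
One may also read the program as requiring the true and estimated components to attain the MTGS infimum. Our bounds hold under that reading too, as checked at the end of Appendix A.1.

## 4 Theoretical Recovery Performance

Let $\hat Z=(\hat{\mathcal T},\hat{\mathcal S}^1,\dots,\hat{\mathcal S}^K)$ be any solution of (1). Write $\Delta\mathcal T=\mathcal T^*-\hat{\mathcal T}$, $\Delta\mathcal S^k=\mathcal S^{k,*}-\hat{\mathcal S}^k$ and $\Delta\mathcal S=\sum_k\Delta\mathcal S^k$.

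Let $n_k$ count the nonzero mode-$k$ fibers of $\mathcal S^{k,*}$, and let $m_j$ count the nonzero mode-$j$ fibers of $\mathcal S^*$. In the notation of Qiu et al. (2024), $n_k=|\Omega^k_{(k)}|$ and $m_j\le|\Omega_{(j)}|$. By Cauchy–Schwarz,
$$\bar r:=\Big(\sum_{k=1}^K\alpha_k\sqrt{r_kr_{k+s}}\Big)^2\le K\sum_{k=1}^K\alpha_k^2r_kr_{k+s}.\tag{2}$$

**Theorem 1.** *Suppose that*
$$\lambda\ge\|\mathcal E\|^*_{\rm trnn},\qquad \tau\beta_k\ge\|\mathbf E_{(k)}\|_{2,\infty}+2\sqrt{d_k}\,\varphi+(K-1)\varrho\quad(k\in[K]).\tag{3}$$
*Then*
$$\|\Delta\mathcal T\|_{\rm F}^2+\sum_{k=1}^K\|\Delta\mathcal S^k\|_{\rm F}^2\le16\Big(\lambda^2\bar r+\tau^2\sum_{k=1}^K\beta_k^2n_k\Big),\tag{4}$$
*and, for every $j\in[K]$,*
$$\|\Delta\mathcal T\|_{\rm F}^2+\|\Delta\mathcal S\|_{\rm F}^2\le205\big(\lambda^2\bar r+\tau^2\beta_j^2m_j\big).\tag{5}$$

The proof is in Appendix A.1. The original Theorem 1 assumes the same condition on $\lambda$, together with
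$$\tau\ge\max_k\frac{\|\mathbf E_{(k)}\|_{2,\infty}}{\beta_k}+\max_k\frac{2D\varphi}{\sqrt{d_k}\,\beta_k}+\max_k\frac{(K-1)\varrho}{\beta_k}.$$
This implies (3), because $D\ge d_k$. Using (2) and taking $j=k':=\arg\min_k\|\mathbf S^*_{(k)}\|_{2,1}$, we obtain both original inequalities with
$$c_1=16K,\qquad c_2=16,\qquad c_3=205K,\qquad c_4=205.$$
Here $c_1,c_3$ multiply $\lambda^2\sum_k\alpha_k^2r_kr_{k+s}$, and $c_2,c_4$ multiply the outlier terms.

The weaker threshold is useful. Feasibility alone gives $\|\Delta\mathcal T\|_{\rm F}^2\le4D\varphi^2$. The original threshold forces $\tau^2\beta_k^2\ge4D\varphi^2$, so a single corrupted fiber already costs as much as this trivial bound. Under (3), the corresponding cost is of order $d_k\varphi^2$.

For Gaussian noise, put $\tilde d_k=\sqrt{d_{1,k}}+\sqrt{d_{2,k}}$.

**Theorem 2.** *Let the entries of $\mathcal E$ be i.i.d. $\mathcal N(0,\sigma^2)$. Choose*
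$$\lambda=\frac{2\sigma}{K^2}\sum_{k=1}^K\frac{\tilde d_k}{\alpha_k},\qquad \tau\beta_k\ge\sigma\big(\sqrt{d_k}+3\sqrt{\log D}\big)+2\sqrt{d_k}\,\varphi+(K-1)\varrho\quad(k\in[K]).$$
*Then (4) and (5) hold with probability at least $1-Ke^{-2\sqrt D}-KD^{-7/2}$. Their low-rank term satisfies*
$$\lambda^2\bar r\le4K^2\cdot\frac{\sigma^2}{K^4}\sum_{k=1}^K\Big(\frac{\tilde d_k}{\alpha_k}\Big)^2\sum_{k=1}^K\alpha_k^2r_kr_{k+s}.\tag{6}$$

The proof is in Appendix A.2. The original Theorem 2 uses this $\lambda$ and a value of $\tau$ that meets our condition. It therefore follows with $c_5=64K^2$ and $c_7=820K^2$ for the low-rank terms, and $c_6=16$ and $c_8=205$ for the outlier terms.

When $d_k=d$, $r_k=r$, $\alpha_k=1/K$ and $\beta_k=\beta$, we have $\bar r=r^2$ and $\lambda^2\le16\sigma^2d^{\lceil K/2\rceil}$. Hence (5) gives the per-entry rate
$$\frac{\|\Delta\mathcal T\|_{\rm F}^2+\|\Delta\mathcal S\|_{\rm F}^2}{D}\le205\Big(\frac{16\sigma^2r^2}{d^{\lfloor K/2\rfloor}}+\tau^2\beta^2\,\frac{\min_jm_j}{D}\Big).$$

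Both theorems rest on the following comparison.

**Proposition 1.** *Assume (3). Let $Z$ be feasible with $\mathcal Z^0=\mathcal T^*$, and suppose that $\mathcal Z^k$ has at most $q_k$ nonzero mode-$k$ fibers for each $k\in[K]$. Put*
$$\mathcal R=\mathcal S^*-\sum_{k=1}^K\mathcal Z^k,\qquad M^2=\lambda^2\bar r+\tau^2\sum_{k=1}^K\beta_k^2q_k,$$
$$\mathcal H^k=\hat{\mathcal Z}^k-\mathcal Z^k,\qquad \mathcal W=\sum_{k=0}^K\mathcal H^k,\qquad N^2=\sum_{k=0}^K\|\mathcal H^k\|_{\rm F}^2.$$
*Then*
$$\max\{N,\|\mathcal W\|_{\rm F}\}\le4M+2\|\mathcal R\|_{\rm F}.$$

Taking $Z$ to be the truth gives (4). Keeping only its $j$th outlier component gives (5). The discarded components need no separate analysis, since the constraint already bounds their mode-$j$ fibers by $\varrho$.

## 5 Verifying the Dependence on the Tensor Order

Qiu et al. (2024) call their constants universal. The next result shows that $c_1,c_3,c_5,c_7$ must be allowed to depend on $K$, so the original theorems have to be read in that sense.

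**Proposition 2.** *Let $d_k=d$ and $\alpha_k=1/K$. Let every entry of $\mathcal T^*$ equal $\varphi$, and let every $\mathcal S^{k,*}$ be zero. Suppose that $\tau$ satisfies (3), that $\varphi\sqrt D\ge\lambda$, and that $\max_k\|\mathbf E_{\langle k\rangle}\|\le3\lambda/4$. Then $\|\Delta\mathcal T\|_{\rm F}\ge\lambda/4$.*

The proof is in Appendix A.3. In this example all $r_k$ equal one and the outlier terms vanish.

With $\mathcal E=0$, the original deterministic bounds equal $c_1\lambda^2/K$ and $c_3\lambda^2/K$. Hence $c_1,c_3\ge K/16$.

With Gaussian noise, $\lambda=2\sigma\tilde d_1$, and the noise conditions of Proposition 2 hold with probability tending to one as $d\to\infty$, by (10) below. The original bounds equal $c_5\lambda^2/(4K^2)$ and $c_7\lambda^2/(4K^2)$. Hence $c_5,c_7\ge K^2/4$.

The constants of Section 4 match these lower bounds up to absolute factors.

## 6 Related Works

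The estimator and the two bounds are due to Qiu et al. (2024). Their closest precedent is the latent Schatten norm analysis of Tomioka and Suzuki (2013). That work constrains each component in the other modes, uses a threshold containing the factor $K-1$, and states both a componentwise bound and a single-mode bound. It builds on Agarwal, Negahban, and Wainwright (2012), who control the interaction between components through a dual-norm constraint. We take our treatment of the cross terms from these two papers.

Gu, Gui, and Han (2014) study the analogous tensor problem with entrywise corruption. The harmonic-mean estimate in Appendix A.2 is adapted from Tomioka et al. (2011). The quantity $\bar r$ appears in Qiu et al. (2022).

The usual route to such bounds splits the error by projections onto the singular subspaces of the truth (Recht, Fazel, and Parrilo 2010), and then uses decomposability to confine it to a restricted set (Negahban et al. 2012). Koltchinskii, Lounici, and Tsybakov (2011) avoid the cone condition in their Theorem 1. They obtain their slow rate from the same three-term expression that appears in Lemma 2, but for the rank-dependent rate they turn to subdifferentials and projections. We bound that expression directly.

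The nuclear norm inequality in Lemma 2 is not new. It follows from the singular value inequality of Mirsky (1960), which Oymak et al. (2011) used to simplify low-rank recovery proofs. We prove it instead with the reflection step of Householder (1958), so that no singular value perturbation theorem is needed. To our knowledge, this proof and the derivation of both ORTRD bounds from one comparison have not appeared before.

The single-mode bound of Tomioka and Suzuki (2013) is obtained by placing the whole tensor in one component. For ORTRD that choice can be infeasible: a mode-$k$ fiber filled with the value $\varrho>0$ is allowed in component $k$, but in no other component when $d_k>1$. The remainder $\mathcal R$ in Proposition 1 lets us keep the reference point feasible.

## 7 Conclusions and Discussions

The ORTRD guarantees follow from one inequality between objective values. The condition on the penalties absorbs the noise and the cross terms, and what remains is the gap in a triangle inequality. Bounding that gap gives the componentwise and single-mode estimates together, with optimal dependence on $K$.

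**Limitations** The numerical constants are not optimized, and the Gaussian step is the standard one. The appendix of Qiu et al. (2024) was not available to us. Our comparison of proofs is therefore with the published arguments discussed in Section 6.

## Appendix A

### A.1 Proof of Theorem 1

**Proof of Lemma 1.** By cyclicity of the trace, each entry of $\mathbf X_{\langle k\rangle}$ equals $\operatorname{tr}(\mathbf B\mathbf C)$. Here $\mathbf B=\mathbf G_k(i_k)\cdots\mathbf G_{k+s-1}(i_{k+s-1})\in\mathbb R^{r_k\times r_{k+s}}$ depends only on the column, and $\mathbf C$ depends only on the row. The entries are thus inner products in dimension $r_kr_{k+s}$. ∎

**Proof of Lemma 2.** For the $\ell_{2,1}$ norm, a pair of columns contributes $\|\mathbf a\|_2+\|\mathbf h\|_2-\|\mathbf a+\mathbf h\|_2$. This is zero if $\mathbf a=0$, and at most $2\|\mathbf h\|_2$ otherwise. Apply Cauchy–Schwarz over the $q$ nonzero columns.

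For the nuclear norm, transpose if necessary so that there are at least as many rows as columns. The polar factor $\mathbf Q$ of $\mathbf H$ has orthonormal columns and satisfies $\langle\mathbf Q,\mathbf H\rangle=\|\mathbf H\|_*$. Let $\mathbf A=\sum_{i\le r}\gamma_i\mathbf u_i\mathbf v_i^\top$ be a singular value decomposition.

At most $r$ reflections carry the orthonormal vectors $\mathbf Q\mathbf v_1,\dots,\mathbf Q\mathbf v_r$ to $\mathbf u_1,\dots,\mathbf u_r$. Indeed, the $i$th reflection swaps the current image of $\mathbf Q\mathbf v_i$ with $\mathbf u_i$, if they differ. It fixes $\mathbf u_1,\dots,\mathbf u_{i-1}$, which are orthogonal to both.

Let $\mathbf Q'$ be the result of applying these reflections to $\mathbf Q$. Then $\|\mathbf Q'\|=1$ and $\langle\mathbf Q',\mathbf A\rangle=\|\mathbf A\|_*$, so
$$\|\mathbf A\|_*+\|\mathbf H\|_*-\|\mathbf A+\mathbf H\|_*\le\langle\mathbf Q',\mathbf A\rangle+\langle\mathbf Q,\mathbf H\rangle-\langle\mathbf Q',\mathbf A+\mathbf H\rangle=\langle\mathbf Q-\mathbf Q',\mathbf H\rangle.$$
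Each reflection makes a change of rank at most one. Hence $\mathbf Q-\mathbf Q'$ has rank at most $r$ and spectral norm at most $2$, which gives $\|\mathbf Q-\mathbf Q'\|_{\rm F}\le2\sqrt r$. ∎

**Proof of Proposition 1.** The residuals at $Z$ and $\hat Z$ are $\mathcal E+\mathcal R$ and $\mathcal E+\mathcal R-\mathcal W$. Thus $F(\hat Z)\le F(Z)$ reads
$$\tfrac12\|\mathcal W\|_{\rm F}^2\le\langle\mathcal R,\mathcal W\rangle+\langle\mathcal E,\mathcal W\rangle+\sum_{k=0}^K\big[p_k(\mathcal Z^k)-p_k(\hat{\mathcal Z}^k)\big].\tag{7}$$
Expanding the square gives
$$\tfrac12\big(\|\mathcal W\|_{\rm F}^2-N^2\big)=\sum_{k=1}^K\Big\langle\mathcal H^0+\tfrac12\sum_{l\in[K]\setminus\{k\}}\mathcal H^l,\ \mathcal H^k\Big\rangle.$$
Both tuples are feasible. So the mode-$k$ fibers of $\mathcal H^0$ have length at most $2\sqrt{d_k}\,\varphi$, and those of each $\mathcal H^l$ in the inner sum have length at most $2\varrho$. The first argument of the $k$th inner product therefore has mode-$k$ fibers of length at most $2\sqrt{d_k}\,\varphi+(K-1)\varrho$. Since $\langle\mathcal E,\mathcal W\rangle=\sum_{k=0}^K\langle\mathcal E,\mathcal H^k\rangle$, condition (3) yields
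$$\langle\mathcal E,\mathcal W\rangle+\tfrac12\big|\|\mathcal W\|_{\rm F}^2-N^2\big|\le\sum_{k=0}^Kp_k(\mathcal H^k).\tag{8}$$
Let $x=\max\{N,\|\mathcal W\|_{\rm F}\}$, so that $x^2\le\|\mathcal W\|_{\rm F}^2+\big|\|\mathcal W\|_{\rm F}^2-N^2\big|$. Add (7) and (8), then apply Lemmas 1 and 2 to the unfoldings, and finish with Cauchy–Schwarz:
$$\begin{aligned}
\tfrac12x^2&\le\langle\mathcal R,\mathcal W\rangle+\sum_{k=0}^K\big[p_k(\mathcal Z^k)+p_k(\mathcal H^k)-p_k(\mathcal Z^k+\mathcal H^k)\big]\\
&\le\|\mathcal R\|_{\rm F}\,x+2\lambda\sqrt{\bar r}\,\|\mathcal H^0\|_{\rm F}+2\tau\sum_{k=1}^K\beta_k\sqrt{q_k}\,\|\mathcal H^k\|_{\rm F}\\
&\le\big(\|\mathcal R\|_{\rm F}+2M\big)\,x.
\end{aligned}\tag{9}$$
Hence $x\le4M+2\|\mathcal R\|_{\rm F}$. ∎

**Proof of Theorem 1.** Take $Z$ to be the true tuple, with $q_k=n_k$. Then $\mathcal R=0$ and $N\le4M$, which is (4).

For (5), let $P$ keep the $m_j$ mode-$j$ fibers on which $\mathcal S^*$ is nonzero, and set all other entries to zero. Take
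$$\mathcal Z^0=\mathcal T^*,\qquad\mathcal Z^j=P\mathcal S^{j,*},\qquad\mathcal Z^k=0\quad(k\in[K]\setminus\{j\}).$$
Setting entries to zero preserves feasibility, so Proposition 1 applies with $M^2=\lambda^2\bar r+\tau^2\beta_j^2m_j$.

The remainder $\mathcal R=\sum_{k\ne j}P\mathcal S^{k,*}$ has at most $m_j$ nonzero mode-$j$ fibers. By Assumption 1 and (3), each has length at most $(K-1)\varrho\le\tau\beta_j$. Hence $\|\mathcal R\|_{\rm F}\le M$, and both $N$ and $\|\mathcal W\|_{\rm F}$ are at most $6M$. Finally,
$$\|\Delta\mathcal T\|_{\rm F}=\|\mathcal H^0\|_{\rm F}\le6M,\qquad\|\Delta\mathcal S\|_{\rm F}=\|\mathcal R+\mathcal H^0-\mathcal W\|_{\rm F}\le13M,$$
and $6^2+13^2=205$. ∎

**The second reading of the program.** Optimality was used only through $F(\hat Z)\le F(Z)$. It therefore suffices to check that both reference tuples attain the MTGS infimum when the truth does. The first tuple is the truth. For the second, the cost of the true decomposition is the cost of $P\mathcal S^{j,*}$ plus the cost of its remaining fibers. By the triangle inequality, a cheaper decomposition of $P\mathcal S^{j,*}$ would give a cheaper decomposition of $\mathcal S^*$, which is impossible.

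### A.2 Proof of Theorem 2

Let $\mathbf G\in\mathbb R^{a\times b}$ and $\mathbf g\in\mathbb R^a$ have i.i.d. $\mathcal N(0,\sigma^2)$ entries. For $t\ge0$,
$$\Pr\big[\|\mathbf G\|>\sigma(\sqrt a+\sqrt b+t)\big]\le e^{-t^2/2},\qquad\Pr\big[\|\mathbf g\|_2>\sigma(\sqrt a+t)\big]\le e^{-t^2/2}.\tag{10}$$
The first bound is Theorem II.13 of Davidson and Szarek (2001). The second is Gaussian concentration for the Euclidean norm (Boucheron, Lugosi, and Massart 2013, Theorem 5.6).

Apply the first to each circular unfolding with $t=\tilde d_k$, noting that $\tilde d_k^{\,2}\ge4\sqrt D$. Apply the second to each of the at most $KD$ fibers with $t=3\sqrt{\log D}$. Outside an event of probability at most $Ke^{-2\sqrt D}+KD^{-7/2}$, every $k$ satisfies
$$\|\mathbf E_{\langle k\rangle}\|\le2\sigma\tilde d_k,\qquad\|\mathbf E_{(k)}\|_{2,\infty}\le\sigma\big(\sqrt{d_k}+3\sqrt{\log D}\big).$$

The second estimate gives the condition on $\tau$ in (3). The first gives $\langle\mathcal E,\mathcal X\rangle\le2\sigma\tilde d_k\|\mathbf X_{\langle k\rangle}\|_*$ for all $\mathcal X$ and $k$. Multiplying by $\alpha_k/\tilde d_k$, summing over $k$, and comparing the harmonic and arithmetic means, we get
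$$\|\mathcal E\|^*_{\rm trnn}\le\frac{2\sigma}{\sum_k\alpha_k/\tilde d_k}\le\frac{2\sigma}{K^2}\sum_k\frac{\tilde d_k}{\alpha_k}=\lambda.$$
Thus (3) holds and Theorem 1 applies. Inequality (6) follows from (2) and $(\sum_k\tilde d_k/\alpha_k)^2\le K\sum_k(\tilde d_k/\alpha_k)^2$. ∎

### A.3 Proof of Proposition 2

Fix $k\in[K]$ and put $\mathcal B=\mathcal E+\Delta\mathcal T-\sum_{l\ne k}\hat{\mathcal S}^l$. By feasibility and (3), its mode-$k$ fibers have length at most $\tau\beta_k$. Replacing $\hat{\mathcal S}^k$ by zero preserves feasibility and changes $F$ by
$$\langle\mathcal B,\hat{\mathcal S}^k\rangle-p_k(\hat{\mathcal S}^k)-\tfrac12\|\hat{\mathcal S}^k\|_{\rm F}^2\le-\tfrac12\|\hat{\mathcal S}^k\|_{\rm F}^2.$$
Hence every $\hat{\mathcal S}^k$ is zero.

The function $t\mapsto F(t\hat{\mathcal T},0,\dots,0)$ is minimized over $[0,1]$ at $t=1$, so its left derivative there is nonpositive. The noise bound gives $\langle\mathcal E,\hat{\mathcal T}\rangle\le\frac34\lambda\|\hat{\mathcal T}\|_{\rm trnn}$. Therefore
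$$\langle\Delta\mathcal T,\hat{\mathcal T}\rangle\ge\lambda\|\hat{\mathcal T}\|_{\rm trnn}-\langle\mathcal E,\hat{\mathcal T}\rangle\ge\tfrac\lambda4\|\hat{\mathcal T}\|_{\rm trnn}\ge\tfrac\lambda4\|\hat{\mathcal T}\|_{\rm F}.$$
If $\hat{\mathcal T}\ne0$, Cauchy–Schwarz gives $\|\Delta\mathcal T\|_{\rm F}\ge\lambda/4$. If $\hat{\mathcal T}=0$, then $\|\Delta\mathcal T\|_{\rm F}=\varphi\sqrt D\ge\lambda$. ∎
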